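# MORE REPEATED MEASUREMENTS CAN HARM GAUSSIAN VARIATIONAL APPROXIMATION FOR A POISSON MIXED MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gaussian variational approximation is consistent for a simple Poisson mixed model when the number of groups, $m$, and the number of repeated measurements, $n$, both diverge. We ask whether increasing $n$ always moves the large-$m$ limit of the variance estimator towards the true variance $v$, and show for bounded covariates that it does not. When the groups share a design and the expected group total is small enough, each extra measurement increases the bias if $v$ exceeds a threshold close to 0.62, and reduces it if $v$ is below the threshold. As $v\to\infty$ with a sufficiently negative intercept, increasing $n$ takes the ratio of the limit to $v$ from 1 to 1/2, back to 1, down to 0, and back to 1. The smallest limit, over all $n$ and all intercepts, is asymptotic to $C_*v^{1/3}$ for an explicit constant $C_*\approx3.52$.

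*Key words and phrases:* Asymptotic bias, generalized linear mixed models, Poisson log-normal distribution, rare events, variance components.

## 1. Introduction

Gaussian variational approximation replaces the integrals in a mixed model likelihood by lower bounds that are easy to maximize (Ormerod and Wand (2012)). For Poisson responses the bounds are explicit, and the method is widely used for count data (e.g., Chiquet, Mariadassou and Robin (2018)).

Hall, Ormerod and Wand (2011) studied a Poisson model with a random intercept, $m$ groups and $n$ measurements per group. They proved consistency at rate $m^{-1/2}+n^{-1}$, and pointed out that consistency can fail when $n$ is fixed. Hall, Pham, Wand and Wang (2011) obtained asymptotic normality, with remainder $o_p(m^{-1/2}+n^{-1})$ for the variance estimator. Wang and Blei (2019) gave a Bayesian counterpart, and Katsevich and Rigollet (2024) bounded the error of the Gaussian approximation to a concentrated posterior. These results require the information about each latent variable to be large. For fixed $n$, Westling and McCormick (2019) showed under regularity conditions that variational estimators converge to the maximizer of a population criterion, and Batardière, Chiquet and Mariadassou (2024) took this approach to Poisson log-normal models. That theory leaves the location of the maximizer implicit.

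The term $n^{-1}$ suggests that further measurements always reduce the error of the approximation. We ask whether this is so and, if not, how much harm they can do. We know of no earlier treatment of either question. Turner and Sahani (2011) explained how variation in the tightness of a bound biases parameter estimates, and Breslow and Lin (1995) expanded the bias of Laplace-type estimators for small variance components. Loog, Viering and Mey (2019) gave examples in which finite-sample risk increases with sample size. The effect studied here persists with infinitely many groups.

Let $v$ be the true variance of the random intercept, and assume that the covariates are bounded. For rare events and a shared design, we find the exact value of $v$, about 0.62, above which extra measurements increase the bias. We then let $v\to\infty$ and trace the limit of the estimator as $n$ grows. For a sufficiently negative intercept, the limit is asymptotic to $v$ at $n=1$, but at a larger $n$ it is only of order $v^{1/3}$. This is the worst case, and we find its constant.

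Section 2 sets out the model and the estimator. Results are stated in Section 3 and proved in Section 4. Section 5 discusses their scope.

## 2. Simple Poisson Mixed Model

For $1\le i\le m$ and $1\le j\le n$, suppose that

$$Y_{ij}\mid X_{ij},U_i\ \text{ independent Poisson with mean }\exp(\beta_0^0+\beta_1^0X_{ij}+U_i),\qquad U_i\sim N(0,v),$$

where $v>0$. We make two assumptions.

(A1) The groups are independent and identically distributed, and $(X_{i1},\dots,X_{in})$ is independent of $U_i$.

(A2) For a fixed constant $C_1$, we have $|X_{ij}|\le C_1$ and $|\beta_1^0|\le C_1$, and the slope is sought in $[-C_1,C_1]$.

The design is called *common* if the $X_{ij}$ are non-random and do not depend on $i$. It is called *independent* if they are independent copies of one variable $X$, as in Hall, Ormerod and Wand (2011). Other designs are allowed unless we say otherwise.

Write $s$ for a candidate value of the variance, and put

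$$Y_{i\bullet}=\sum_jY_{ij},\qquad b_i=\log\sum_je^{\beta_0+\beta_1X_{ij}},\qquad J_i(\beta_1)=\sum_jY_{ij}\log\frac{e^{\beta_1X_{ij}}}{\sum_ke^{\beta_1X_{ik}}}.$$

Up to a term free of parameters, the Gaussian variational lower bound is

$$\underline\ell(\boldsymbol\beta,s)=\sum_{i=1}^m\{g(Y_{i\bullet},b_i,s)+J_i(\beta_1)\},$$

where

$$g(y,b,s)=\max_{\mu\in\mathbb R,\ \lambda>0}\Big[y(b+\mu)-e^{b+\mu+\lambda/2}-\frac12\Big\{\frac{\mu^2+\lambda}{s}-1-\log\frac\lambda s\Big\}\Big].\tag{2.1}$$

The maximand is strictly concave. With $w=e^{b+\mu+\lambda/2}$ and $r=y-w$, its maximum occurs at

$$\mu=sr,\qquad\lambda=\frac{s}{1+sw};$$

compare Theorem 2 of Hall, Ormerod and Wand (2011). Thus $w$ is the unique positive solution of

$$\log w+sw-\frac{s}{2(1+sw)}=b+sy.\tag{2.2}$$

These formulae extend smoothly to $s=0$, where $g=yb-e^b$. Moreover,

$$\frac{\partial g}{\partial b}=r,\qquad\frac{\partial g}{\partial s}=\frac12\Big(r^2-\frac{w}{1+sw}\Big).$$

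From now on $(Y,b)$ denotes $(Y_{1\bullet},b_1)$, and $w,r,\mu,\lambda$ are evaluated at $(Y,b,s)$. The population estimating equations for $\beta_0$ and $s$ are

$$E(r)=0,\qquad E(r^2)=E\Big(\frac{w}{1+sw}\Big).\tag{2.3}$$

## 3. Theoretical Results

### 3.1. Limit of the estimator

Our first result is a version of Theorem 3 of Hall, Ormerod and Wand (2011) for the present designs.

**Theorem 1.** *Assume* (A1) *and* (A2). *The set $\mathcal M$ of maximizers of $E\{g(Y,b,s)+J_1(\beta_1)\}$ over $\mathbb R\times[-C_1,C_1]\times[0,\infty)$ is non-empty and compact. Each of its points has $s>0$ and satisfies* (2.3). *If $\underline\ell$ is maximized over a compact subset of this region that contains $\mathcal M$, then the distance from the estimator to $\mathcal M$ tends to zero almost surely as $m\to\infty$ with $n$ fixed.*

We write $s_*$ for the variance component of a point of $\mathcal M$. The results below hold for every choice of that point.

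### 3.2. A threshold for the variance

For a common design, the possible values of $s_*$ depend only on $v$ and the expected group total $\nu=E(Y)$. Appending a measurement increases $\nu$. Define

$$\chi(s)=-4e^{3s}+(9+5s+s^2)e^{2s}-(6+6s+s^2)e^s+1+s-s^2.$$

We show that $\chi$ has exactly one positive zero, $s_c\approx0.526$. Put

$$v_c=\log(2e^{s_c}-1-s_c)\approx0.62.$$

**Theorem 2.** *Assume* (A1) *and* (A2), *and fix $v>0$.*

(i) *For a common design there is $\nu_0>0$, depending only on $v$, such that $s_*=s_*(\nu)$ is unique for $0<\nu<\nu_0$ and extends to a continuously differentiable function on $[0,\nu_0)$. Its value $s_1$ at zero and its derivative there satisfy*

$$2e^{s_1}-1-s_1=e^v,\qquad s_*'(0)=\frac{\chi(s_1)}{2e^{s_1}-1}.$$

*On $(0,\nu_0)$ the error $v-s_*(\nu)$ is positive. It is strictly increasing if $v>v_c$, and strictly decreasing if $v<v_c$.*

(ii) *For an independent design, fix $\beta_1^0$ and the distribution of $X$, and let $v>v_c$. For every sufficiently negative $\beta_0^0$ there are $n_1<n_2$ such that $s_*<v$ at $n=n_1$, and $s_*$ is strictly smaller still at $n=n_2$.*

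The threshold corresponds to a standard deviation of about 0.79. It lies within the range of variances used in the simulations of Hall, Pham, Wand and Wang (2011).

### 3.3. A closed form for widely dispersed counts

The next result does not assume the model. It applies to any distribution, including the empirical distribution of a data set, for which (2.3) gives the sample estimating equations.

Write $E_+$ for expectation given $Y>0$, and define

$$p=P(Y>0),\qquad q=P(Y\ge2\mid Y>0),\qquad L=\log(Y/p),$$

$$M_k=E_+(L^k),\qquad V=M_2-pM_1^2.$$

Let $H>0$ and $S$ be given by

$$(1+p)H^2+2pM_1H=V,\qquad S=2H\{1+p(M_1+H)\}.\tag{3.1}$$

**Theorem 3.** *Consider a sequence of distributions of $(Y,b)$ in which $Y$ is a non-negative integer, $E(Y^2)<\infty$, $0<p<1$, and $b$ lies in an interval of bounded length. For each, suppose that $s>0$ satisfies* (2.3). *If $V\to\infty$ and $q$ is bounded away from zero, then $s\sim S$.*

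Since $0<M_1\le M_2^{1/2}$, it follows from (3.1) that

$$H\sim M_2^{1/2}\quad\text{and}\quad 2H\le S\le2H\{1+O(pM_2^{1/2})\}\qquad\text{if }p\to0.\tag{3.2}$$

Thus, if $pM_2^{1/2}\to0$ in Theorem 3, the estimated *variance* is asymptotically twice the *root* mean square of $\log(Y/p)$ over the non-zero groups. It grows only linearly with the logarithms of the counts.

### 3.4. Dependence on the number of repeated measurements

Put $\eta=\beta_0^0+\log n$ and $\alpha=-\eta/v$, so that $\alpha$ decreases as $n$ increases. Define

$$R_1(\alpha)=\begin{cases}1,&2\le\alpha\le\infty,\\ 1-\tfrac12(2-\alpha)^2,&1<\alpha<2,\\ \alpha^2,&0<\alpha<1.\end{cases}$$

Let $Z$ be standard normal with distribution function $\Phi$, and write $u^+=\max(u,0)$. For real $t$, put $A_t=E\{(Z+t)^+\}$, and define $H_t>0$ and $R_2(t)$ by

$$\Phi(t)\big[\{1+\Phi(t)\}H_t^2+2A_tH_t\big]=\operatorname{var}\{(Z+t)^+\},\qquad R_2(t)=2H_t\{A_t+\Phi(t)H_t\}.$$

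**Theorem 4.** *Assume* (A1) *and* (A2). *Let $v\to\infty$, and allow $n$, $\beta_0^0$, $\beta_1^0$ and the design to vary with $v$.*

(i) *If $\alpha\to\alpha_0\in(0,\infty]$ and $\alpha_0\ne1$, then $s_*/v\to R_1(\alpha_0)$. If $\alpha\to1$, all limit points of $s_*/v$ lie in $[1/2,1]$.*

(ii) *If $\alpha\to0$ and $\eta/v^{1/2}\to-\infty$, then $s_*/v\to0$. If $-\eta/v^{2/3}\to c\in(0,\infty)$, then*

$$s_*\sim(c^4+4c+8c^{-2})^{1/2}\,v^{1/3}.$$

(iii) *If $\eta/v^{1/2}\to t\in\mathbb R$, then $s_*/v\to R_2(t)\in(0,1)$. If $\eta/v^{1/2}\to\infty$, then $s_*/v\to1$.*

Suppose that $\beta_0^0\le-2v$ and that $n$ increases from 1. The limiting ratio starts at 1 and falls to 1/2. It jumps back to 1 as $\alpha$ crosses 1, falls to 0, and finally recovers to 1.

Part (iii) also covers fixed $n$ and fixed $\beta_0^0$. In that case the proportion of the variance that is recovered tends to $R_2(0)\approx0.576$, whatever the value of $n$.

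### 3.5. The worst case

Let $c_*=\{(\sqrt{17}-1)/2\}^{1/3}\approx1.16$ and $C_*=\{3(c_*^3+4)\}^{1/2}/c_*\approx3.52$.

**Theorem 5.** *As $v\to\infty$, uniformly over all $n$, $\beta_0^0$, $\beta_1^0$ and designs satisfying* (A1) *and* (A2),

$$\{C_*-o(1)\}\,v^{1/3}\le s_*\le\{1+o(1)\}\,v.$$

*Both bounds are attained. If $\beta_0^0\le-2v$, then $s_*\sim v$ at $n=1$, whereas $s_*\sim C_*v^{1/3}$ at $n=\lceil\exp(-\beta_0^0-c_*v^{2/3})\rceil$.*

The approximation is responsible for this loss. The variance is identified for every $n$, since, given the covariates, $E\{Y(Y-1)\}=e^v\{E(Y)\}^2$.

## 4. Proofs

Section 4.1 proves Theorem 1. Section 4.2 establishes four lemmas about solutions of (2.3) for an arbitrary distribution. They supply the compactness needed for Theorem 2 (Section 4.3) and imply Theorem 3 (Section 4.4). Section 4.5 combines them with estimates for the Poisson log-normal distribution.

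Throughout, $C$ is a positive constant that may change from line to line, and $\asymp$ means that a ratio is bounded away from zero and infinity. Inequalities along a sequence are asserted for all sufficiently late terms.

### 4.1. Proof of Theorem 1

If $w>y$ then $\mu\le0$. Since also $\lambda\le s$,

$$w\le\max(y,e^{b+s/2}).$$

Hence $g$ and its first derivatives are $O(1+y^2)$ on compact parameter sets. This justifies differentiation under the expectation, and gives a uniform strong law of large numbers on such sets.

The maximand in (2.1) equals $(y\log w-w)-y\lambda/2$, minus half of the non-negative term in braces. Therefore $g\le y\log y$, with $0\log0=0$. If $g(1,b,s)$ is bounded below, then $\log w$, $\lambda$, $\mu^2/s$ and $\log(\lambda/s)$ are bounded, and hence so are $s$ and $b$. Thus $g(1,b,s)\to-\infty$ as $|b|+s\to\infty$.

By (A2), $b$ lies in the interval $I$ with centre $\beta_0+\log n$ and length $K=2C_1^2$. Consequently

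$$E\{g(Y,b,s)\}\le E(Y\log Y)+P(Y=1)\sup_{b'\in I}g(1,b',s).\tag{4.1}$$

The right side tends to $-\infty$ as $|\beta_0|+s\to\infty$, so $\mathcal M$ is non-empty and compact.

At $s=0$ the criterion is an expected Poisson regression log-likelihood. At any of its maximizers, $e^b$ is the conditional mean of $Y$ given the covariates. The derivative in $s$ at such a point is

$$\tfrac12E\{(Y-e^b)^2-e^b\}=\tfrac12(e^v-1)E(e^{2b})>0.$$

So $s>0$ on $\mathcal M$, and (2.3) holds there. The last assertion follows from the uniform strong law. $\square$

### 4.2. Solutions of the estimating equations

Consider a sequence of distributions and solutions as in Theorem 3, but with no conditions on $V$ or $q$. Let $b$ lie in a closed interval $I$ of fixed length $K$.

#### 4.2.1. Basic identities

Each of the three terms on the left of (2.2), taken with its sign, increases with $w$. This gives the following property.

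(M) As $b+sy$ increases, $w$ increases and $\lambda$ decreases. A change of $\delta$ in $b+sy$ changes each of $\log w$, $sw$ and $\lambda/2$ by at most $|\delta|$.

Write $E_0$ for expectation given $Y=0$, and put $w_0=E_0(w)$. By continuity, $w_0$ solves (2.2) with $y=0$ and $b=b_0$ for some $b_0\in I$. Define

$$x=sw_0,\qquad h=\frac{s}{2(1+x)},\qquad a=-\frac{b_0}{s},\qquad\theta=b+\mu=\log w-\frac\lambda2.$$

From (2.2) and (2.3),

$$(1-p)w_0=pE_+(r),\qquad sa=h-x-\log w_0,\qquad sr=sa+\theta+O(1),\tag{4.2}$$

$$s^2E(r^2)=E(\mu^2)=s-E(\lambda)\le s.\tag{4.3}$$

Let $\psi=r^2-r-w/(1+sw)$. Then $E(\psi)=0$, and

$$\psi=w^2+\frac{sw^2}{1+sw}\ \text{ if }Y=0,\qquad\psi=-wr-\frac{w}{1+sw}\ge-2w\ \text{ if }Y=1.\tag{4.4}$$

In particular $E_+(\psi)\le0$, so

$$E_+(r^2-r)\le1/s.\tag{4.5}$$

When $s\to\infty$ we also have

$$E_+(r^2)=O(1),\qquad r\ge\min(Y,a)-s^{-1/2}.\tag{4.6}$$

The first bound follows from (4.5). The second is clear if $w<s^{-1/2}$. Otherwise $\theta\ge\log w-1/(2w)\ge-\frac12(\log s+s^{1/2})$, and the last part of (4.2) gives $r\ge a-s^{-1/2}$.

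#### 4.2.2. Bounded solutions

**Lemma 1.** *Suppose that $s$ is bounded. If $p$ is bounded away from zero, then $V$ is bounded. If $p\to0$, then $e^{b_0}=O(p)$ and $q=O(p)$.*

*Proof.* Put $z=e^{b_0}$, so that $w\asymp ze^\mu$. If $\mu\le1$ then $w\le Cz$. If $\mu>1$ then $w/(1+sw)<1/s<r$. Hence

$$w/(1+sw)\le Cz+r^+.\tag{4.7}$$

When $r<0$ we have $-r\le w\le Cz$, so $E(r)=0$ gives $E(r^+)\le Cz$. By (2.3) and (4.7), $E(r^2)\le Cz$.

If $\mu\ge-1$ then $w\ge z/C$, and otherwise $w\ge-r>1/s$. Together with (4.3), this gives $E(r^2/w)\le C$. The logarithmic mean is at least the geometric mean, so

$$|\log(1+Y)-\log(1+w)|\le|r|/w^{1/2}.$$

Also $|\log(1+w)-\log(1+z)|\le|\mu|+C$. Thus $\log(1+Y)$ has bounded variance. If $p$ is bounded away from zero, then $L1_{\{Y>0\}}-\log(1+Y)$ is bounded. Since $pV=\operatorname{var}(L1_{\{Y>0\}})$, the first claim follows.

Now let $p\to0$. By (4.3), $(1-p)x^2\le s$, so $x$ is bounded and $w_0\asymp z$. By (4.2) and the Cauchy–Schwarz inequality, $(1-p)w_0\le(Cpz)^{1/2}$. Hence $z=O(p)$.

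On $\{Y=1\}$ we have $\mu\le s$, and so $\psi\ge-Cp$. On $\{Y\ge2\}$ we claim that $\psi\ge1$. If $r\le3$, this holds because $w=O(p)$ and $r\ge2-O(p)$. If $r>3$, then (4.7) gives $\psi\ge r^2-2r-Cz\ge1$. As $\psi\ge0$ on $\{Y=0\}$, the equation $E(\psi)=0$ yields $pq\le Cp^2$. $\square$

#### 4.2.3. Diverging solutions

**Lemma 2.** *If $s\to\infty$ and $\limsup a\le1$, then $s\sim S$.*

*Proof.* Define a seminorm by $\|W\|^2=E_+(W^2)-p\{E_+(W)\}^2$. It satisfies

$$(1-p)\{E_+(W)\}^2\le\|W\|^2\le E_+(W^2).$$

Let $D=\mu+x$ and $d=E_+(D)$. Since $E_0(D)=0$ and $E(\mu)=0$, we have $x=pd$ and

$$E(\mu^2)=p\|D\|^2+(1-p)E_0(D^2).$$

*Step 1: the variance equation.* On $\{Y=0\}$, property (M) gives $|D|=|x-sw|\le Cx/(1+x)$ and $|\lambda-2h|\le2K$. On the same event $\lambda-2h=\lambda D/(1+x)$. Hence

$$E_0(\lambda)-2h=\frac{E_0\{(\lambda-2h)D\}}{1+x}=O\Big(\frac{x}{1+x}\Big).$$

On $\{Y>0\}$, (M) gives $0<\lambda\le2h+2K$. Substitute these estimates into $E(\mu^2)=s-E(\lambda)$, and use $s-2h=sx/(1+x)=2hpd$. After division by $p$,

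$$\|D\|^2=2hd\{1+O(1/s)\}+O(h+1).\tag{4.8}$$

*Step 2: approximation of $D$.* By (4.2) and $w_0=pd/s$, on $\{Y>0\}$ we have

$$D=\theta-\log w_0+h+O(1)=L+h+(\theta-\log Y)+\log(s/d)+O(1).\tag{4.9}$$

Wherever $Y>0$ and $w\ge1/2$, we have $\theta\ge-2$ and $|\theta-\log Y|\le1+2|r|$. By passing to subsequences we may consider two cases.

In the first case, $w\ge1/2$ almost surely on $\{Y>0\}$. Then $E_+\{(\theta-\log Y)^2\}=O(1)$ by (4.6). If $d\le s^{1/2}$, then $w_0\le1$ and $h\ge s^{1/2}/4$, so (4.9) gives $d\ge s^{1/2}/4-O(1)$. Thus $d\ge s^{1/2}/5$ in any event.

In the second case, the event $B=\{Y>0,\ w<1/2\}$ has positive probability. On $B$ we have $r>1/2$ and $\theta<0$, so $a\ge1/2-o(1)$ by (4.2). By (4.6), $r\ge1/3$ throughout $\{Y>0\}$. Hence $d\ge s/3$, and (4.3) gives $p\le9/s$. It follows that $\|D\|\ge s/4$. On $B$ we have $\log Y\le Y-1\le r$ and, by (4.2) and (4.6),

$$0<-\theta\le s(a-1)^++s^{1/2}+O(1)=o(s).$$

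Therefore $E_+\{(\theta-\log Y)^2\}=o(s^2)$.

In both cases $d\ge s^{1/2}/5$ and $2hd=sd/(1+pd)\ge s/2$. So (4.8) gives $\|D\|^2\sim2hd\to\infty$. In both cases, too, $[E_+\{(\theta-\log Y)^2\}]^{1/2}$ is of smaller order than $d$ and $\|D\|$. The constant $\log(s/d)$ is $o(d)$, so its seminorm $(1-p)^{1/2}|\log(s/d)|$ is $o(\|D\|)$. We conclude from (4.9) that

$$d\sim M_1+h,\qquad\|L+h\|^2\sim2h(M_1+h).\tag{4.10}$$

*Step 3: solution for $h$.* Put $F(h)=(1+p)h^2+2pM_1h$. Since $\|L+h\|^2=V+(1-p)(2hM_1+h^2)$, (4.10) implies

$$V=F(h)+o(h^2+hM_1).$$

Now $(1-p)M_1\le V^{1/2}$, so $h^2+hM_1\le h^2+phM_1+hV^{1/2}=O\{F(h)+V\}$. Thus $F(h)\sim V=F(H)$. As $F(h)/h$ is increasing, $h\sim H$. Finally, $s=2h(1+pd)\sim S$. $\square$

**Lemma 3.** *If $s\to\infty$ and $\liminf a>1$, then $q\to0$ and $s\le2\log(1/p)$.*

*Proof.* By (4.6), $r\ge1-o(1)$ on $\{Y>0\}$, and $r\ge1+\epsilon$ on $\{Y\ge2\}$ for some $\epsilon>0$. Then (4.5) forces $q\to0$. By (4.2), $w_0\ge p/2$ and so $s(a-\frac12)\le\log(2/p)$. This gives the bound on $s$. $\square$

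Applying Lemmas 2 and 3 along subsequences, and using (3.2), we obtain

$$s\le\{2+o(1)\}\log(1/p)\qquad\text{if }s\to\infty,\ p\to0\text{ and }M_2\sim\log^2(1/p).\tag{4.11}$$

The last lemma is needed when almost all non-zero totals equal 1. Put

$$Q=E_+\{\min(Y,L)^2\,1_{\{Y\ge2\}}\}.$$

**Lemma 4.** *Suppose that $s\to\infty$ and $p\to0$. Then $e^s\ge q/(Cp)$. If also $M_2\sim\log^2(1/p)$ and $Q\log^2(1/p)\to0$, then $e^s\le CQ/p$.*

*Proof.* By (4.2) and (4.6), $w_0=O(p)$. Whenever $s=O\{\log(1/p)\}$, we therefore have $x\to0$ and

$$a\ge\tfrac12+s^{-1}\log(1/p)-o(1).\tag{4.12}$$

The first claim is trivial if $s>\log(1/p)$. Otherwise (4.12) and (4.6) give $r\ge3/2-o(1)$ on $\{Y\ge2\}$, and so $\psi\ge1/2$ there. On $\{Y=1\}$, (M) and (4.4) give $\psi\ge-Cpe^s$. The equation $E(\psi)=0$ now gives $pq\le Cp^2e^s$.

For the second claim, (4.11) and (4.12) give $a\ge1-o(1)$. Hence $r\ge1-o(1)$ on $\{Y>0\}$, and $w_0\asymp p$. On that event $\theta\le\log w\le\log Y$, so (4.2) gives

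$$r\le\tfrac12+\{L+O(1)\}/s\le L.$$

Also $r\le Y$. Using (4.4), we therefore have

- $\psi\le Csp^2$ on $\{Y=0\}$;
- $\psi\le-w/2$ on $\{Y=1\}$;
- $\psi\le r^2\le\min(Y,L)^2$ on $\{Y\ge2\}$.

Since $q\le Q\to0$, the equation $E(\psi)=0$ and (M) imply that $w\le C(sp+Q)$ on $\{Y=1\}$. By (4.11), $s^2w\to0$ uniformly on $\{Y\le1\}$. There (2.2) reads $\log w=b+sY+s/2+o(1)$, so $w\asymp w_0e^s\asymp pe^s$ on $\{Y=1\}$. Thus $e^s\le C(s+Q/p)$. As $s=o(e^s)$, the claim follows. $\square$

### 4.3. Proof of Theorem 2

#### 4.3.1. Common design

Here $b$ is non-random and can be varied independently of $\beta_1$. Put $\rho=e^v$ and $\xi=e^{U_1-v/2}$. Then

$$P_y\equiv P(Y=y)=\nu^yE(\xi^ye^{-\nu\xi})/y!,\qquad E\{Y(Y-1)\}=\rho\nu^2.$$

Consider any solutions of (2.3) as $\nu\to0$. We have $p\sim\nu$, $M_2\sim\log^2(1/p)$ and $Q=O(\nu)$. By Lemma 4, no subsequence has $s\to\infty$. By Lemma 1, $\tau\equiv e^{b+s/2}/\nu$ is then bounded as well.

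Write (2.3) as $G_1=G_2=0$, where

$$G_1=\frac{E(w)}{\nu}-1,\qquad G_2=\frac{E(\psi)}{\nu^2}=\rho+\frac1{\nu^2}E\Big(w^2+\frac{sw^2}{1+sw}-2Yw\Big)$$

are regarded as functions of $(\nu,\tau,s)$. Put $\gamma=e^s$ and $\kappa=s+s^2/2$. Equation (2.2) becomes

$$w\exp\Big\{sw+\frac{s^2w}{2(1+sw)}\Big\}=\tau\nu\gamma^y.$$

For fixed $y$, therefore, $w$ is smooth near $\nu=0$, with

$$w=\tau\nu\gamma^y-\kappa(\tau\nu\gamma^y)^2+O(\nu^3).$$

The terms with $y\le3$ contribute to $G_1$ and $G_2$ functions that are smooth up to $\nu=0$. Since $w\le C(1+y)$, the terms with $y\ge4$ contribute $O\{E(Y^21_{\{Y\ge4\}})\}=O(\nu^4)$ to each expectation. Now use

$$P_0=1-\nu+O(\nu^2),\qquad P_1=\nu-\rho\nu^2+O(\nu^3),\qquad P_2=\tfrac12\rho\nu^2+O(\nu^3).$$

Uniformly for bounded $(\tau,s)$, we find

$$\begin{aligned}G_1={}&\tau-1+\nu\{\tau(\gamma-1)-\kappa\tau^2\}+O(\nu^2),\\ G_2={}&\rho-2\tau\gamma+(1+s)\tau^2+\nu\big[2\kappa\tau^2\gamma^2-2\rho\tau\gamma(\gamma-1)\\&\qquad+(1+s)\{\tau^2(\gamma^2-1)-2\kappa\tau^3\}-s^2\tau^3\big]+O(\nu^2).\end{aligned}$$

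Hence every solution satisfies $(\tau,s)\to(1,s_1)$. Note that $0<s_1<v$, because $2e^s-1-s$ increases from 1 and exceeds $e^s$ for $s>0$.

Next we check differentiability. From (2.2),

$$0<\partial w/\partial b\le1/s,\qquad|\partial w/\partial s|\le(|r|+\tfrac12)/s.$$

Also $\nu\,dP_y/d\nu=yP_y-(y+1)P_{y+1}$. So, near $(1,s_1)$, the sums over $y\ge4$ remain $O(\nu^4)$ after applying $\nu\,\partial/\partial\nu$, $\partial/\partial\tau$ or $\partial/\partial s$. Thus $G=(G_1,G_2)$ is continuously differentiable up to $\nu=0$. It extends, with the same smoothness, to $\nu<0$ as $2G(0,\cdot)-G(-\nu,\cdot)$.

At $(0,1,s_1)$ the Jacobian in $(\tau,s)$ is triangular, with diagonal entries $1$ and $1-2\gamma\ne0$. The implicit function theorem gives uniqueness and continuous differentiability of the solution for small $\nu$. It also gives $\tau'(0)=\kappa-\gamma+1$ and, with $s=s_1$,

$$(2\gamma-1)s_*'(0)=2\gamma(\gamma-1)(1+\kappa-\rho)+(1+s)(\gamma-1)^2-s^2.$$

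On substituting $\rho=2\gamma-1-s$, the right side becomes $\chi(s_1)$.

It remains to find the sign of $\chi$. We have $\chi(0)=\chi'(0)=\chi''(0)=0$ and, for $k\ge3$,

$$\chi^{(k)}(0)=-4\cdot3^k+2^{k-2}(k^2+9k+36)-(k^2+5k+6).$$

This equals $6$ for $k=3$ and $-14$ for $k=4$. For $k\ge5$ it is negative, since the middle term is $848<4\cdot3^5$ at $k=5$ and grows by a factor less than 3 at each step. Hence $\chi(s)/s^3$ decreases strictly from $1$ to $-\infty$ on $(0,\infty)$. Since $s_1$ increases with $v$, part (i) follows on taking $\nu_0$ small enough.

#### 4.3.2. Independent design

Let $\beta_0^0\to-\infty$ and $n\to\infty$ in such a way that $E(Y)\to\nu\in(0,\nu_0)$. By the law of large numbers, $Y$ converges in distribution to the law $(P_y)$, and each of its moments stays bounded.

Put $\bar b=\beta_0+\log n+\log E(e^{\beta_1X})$. Then $b-\bar b$ is bounded and tends to zero in probability, uniformly in $|\beta_1|\le C_1$. By the bounds in Section 4.1, $E\{g(Y,b,s)\}$ converges to the common-design criterion at $(\bar b,s)$. The convergence is uniform in $\beta_1$ and on compact sets of $(\bar b,s)$.

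A point of $\mathcal M$ maximizes $E\{g(Y,b,s)\}$ over $(\bar b,s)$ at its own value of $\beta_1$. By (4.1), these maximizers stay in a compact set. The limiting criterion has a unique maximizer, so $s_*\to s_*(\nu)$. Applying this to two values $\nu_1<\nu_2<\nu_0$ proves (ii). $\square$

### 4.4. Proof of Theorem 3

Since $V\to\infty$ and $q$ is bounded away from zero, Lemma 1 excludes any subsequence on which $s$ is bounded. Lemma 3 then shows that $\limsup a\le1$, and Lemma 2 gives the result. $\square$

### 4.5. Proofs of Theorems 4 and 5

Let $T$ be the sum of $U_1$ and the true value of $b$. Given $T$, the total $Y$ is Poisson with mean $e^T$. With absolute constants,

$$P(Y\ge k\mid T)\asymp\min(1,e^{kT})\quad(k=1,2),\qquad E\{(\log Y-T^+)^2\mid T,\,Y>0\}\le C.\tag{4.13}$$

For the last bound, use $\log Y\le Y$ when $T\le0$, and $(\log Y-T)^2\le(Y-e^T)^2/e^T$ when $T>0$.

The density $f$ of $T$ is a mixture of normal densities with variance $v$ and means within $K$ of $\eta$. Hence

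$$|(\log f)'(u)+\alpha+u/v|\le K/v\qquad\text{for all }u.\tag{4.14}$$

Suppose that $\limsup\alpha<1$. For some $\alpha'\in(0,1)$, (4.14) gives $(\log f)'\ge-\alpha'$ on $(-\infty,1]$. Therefore

$$P(Y>0,\,T\le0)\le\int_{-\infty}^0e^uf(u)\,du\le\frac{f(0)}{1-\alpha'}\le CP(T>0).\tag{4.15}$$

By (4.13), $P(T>0)\le CP(Y\ge2)$. So $q$ is bounded away from zero whenever $\limsup\alpha<1$.

#### 4.5.1. Part (i) of Theorem 4

Here $p\to0$. By (4.14), $(\log f)'\le-\alpha/2$ on $[0,\infty)$, so $E\{(T^+)^2\}\le CP(T>0)\le Cp$. With (4.13), this gives $E_+(\log^2Y)=O(1)$. Hence

$$V\sim M_2\sim\log^2(1/p),\qquad S\sim2\log(1/p).$$

First let $\alpha_0<\infty$. By (4.13) and Laplace's method, for $k=1,2$,

$$-\frac1v\log P(Y\ge k)\to I_k\equiv\min_u\Big\{\frac{u^2}2+k(\alpha_0-u)^+\Big\}=\frac{\alpha_0^2-\{(\alpha_0-k)^+\}^2}{2}.$$

Thus $v^{-1}\log(q/p)\to2I_1-I_2$. This equals $\alpha_0^2/2$ for $\alpha_0\le1$ and $R_1(\alpha_0)$ for $\alpha_0>1$. It is positive, so $s_*\to\infty$ by Lemma 1. Lemma 4 and (4.11) now give

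$$2I_1-I_2\le\liminf s_*/v\le\limsup s_*/v\le2I_1.$$

This settles the case $\alpha_0=1$. For $\alpha_0<1$, Theorem 3 gives $s_*/v\to2I_1=\alpha_0^2$.

For $1<\alpha_0<\infty$ we have $I_2>I_1$, so $q$ is exponentially small in $v$. Splitting according to whether $\log Y\le v^2$, we get

$$pQ\le Cv^4P(Y\ge2)+Cv^4e^{-v^2}E(Y)\le Cv^4pq.$$

The last step holds because $\log E(Y)$ and $\log P(Y\ge2)$ are $O(v)$. The upper bound in Lemma 4 therefore applies, and gives $s_*/v\to2I_1-I_2$.

Finally let $\alpha\to\infty$. After exponential tilting by $e^{kT}$, the event $\{T\le0\}$ has probability tending to 1. So, for $k=1,2$,

$$P(Y\ge k)\asymp E(e^{kT})\asymp e^{k\eta+k^2v/2}.$$

It follows that $q/p\asymp e^v$ and that $Q\le2E\{Y(Y-1)\}/p\le Cpe^v\le Cp^{1/2}$. Lemmas 1 and 4 give $s_*=v+O(1)$.

#### 4.5.2. Part (ii) of Theorem 4

Now $\alpha>0$, $\alpha\to0$ and $\alpha^2v\to\infty$. By (4.14), for $u>0$ the ratio $f(u/\alpha)/f(0)$ tends to $e^{-u}$ and is at most $e^{-u/2}$. Dominated convergence and (4.15) give

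$$p\sim f(0)/\alpha,\qquad E_+\{(\alpha T^+)^k\}\to k!\quad(k=1,2).$$

By (4.13), the same moment limits hold for $\alpha\log Y$. Also $f(0)\sim(2\pi v)^{-1/2}e^{-\alpha^2v/2}$, so $\log(1/p)\sim\alpha^2v/2$. With $c=\alpha v^{1/3}=-\eta/v^{2/3}$, it follows that

$$4M_2\sim\alpha^4v^2+4\alpha v+8\alpha^{-2}=v^{2/3}(c^4+4c+8c^{-2}).$$

Since $V\sim M_2\to\infty$, Theorem 3 applies. By (3.2),

$$s_*\ge\{1-o(1)\}(c^4+4c+8c^{-2})^{1/2}v^{1/3}.\tag{4.16}$$

If $c$ converges in $(0,\infty)$, then $pM_2^{1/2}\to0$ and (4.16) is an asymptotic equality. In general,

$$s_*=O(M_2^{1/2}+pM_2)=O\{\alpha^2v+\alpha^{-1}+p\log^2(1/p)+p\alpha^{-2}\}=o(v).$$

#### 4.5.3. Part (iii) of Theorem 4

Let $\eta/v^{1/2}\to t\in(-\infty,\infty]$. Then $p\to\Phi(t)>0$. By (4.13) and the boundedness of $(T^+)^2P(Y=0\mid T)$, the difference

$$L1_{\{Y>0\}}-(\eta+U_1)^+$$

is bounded in mean square.

For finite $t$ this gives $pM_1\sim v^{1/2}A_t$ and $pV\sim v\operatorname{var}\{(Z+t)^+\}$. Hence $H\sim v^{1/2}H_t$, and Theorem 3 gives $s_*/v\to R_2(t)$. By the definition of $H_t$ and the Gaussian Poincaré inequality,

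$$0<\Phi(t)R_2(t)=\operatorname{var}\{(Z+t)^+\}-\Phi(t)\{1-\Phi(t)\}H_t^2<\Phi(t).$$

For $t=\infty$ we have $p\to1$ and $V\sim v$. By (3.1), $S-V=2H-(1-p)H^2$ and $H^2\le V$. Therefore $s_*\sim S\sim v$. This proves Theorem 4. $\square$

#### 4.5.4. Proof of Theorem 5

Every sequence of models with $v\to\infty$ has a subsequence covered by one part of Theorem 4. In each part $\limsup s_*/v\le1$, which proves the upper bound.

In parts (i) and (iii), $s_*$ is of order $v$. In part (ii) we have (4.16). The function $c^4+4c+8c^{-2}$ is strictly convex on $(0,\infty)$, and its derivative vanishes when $c^6+c^3=4$. Its minimum is therefore at $c_*$, where it equals $C_*^2$. This proves the lower bound.

If $\beta_0^0\le-2v$, then $\alpha\ge2$ at $n=1$, and $s_*\sim v$ by part (i). At the second value of $n$ we have $\eta=-c_*v^{2/3}+O(1)$, and part (ii) gives $s_*\sim C_*v^{1/3}$. $\square$

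## 5. Discussion

The proofs locate the source of the collapse in the groups with no events. At the worst $n$ we have $s^2p\to0$, and (4.2) and (4.6) force the fitted mean total, $e^{b+s/2}$, to be $O(p)$. The fitted mean thus tends to zero, although the true mean, which is of order $\exp(v/2-c_*v^{2/3})$, diverges. A large average count is therefore no protection. In the range covered by parts (ii) and (iii) of Theorem 4, $s_*/v\to1$ if and only if the proportion of groups with no events tends to zero. This suggests inspecting that proportion before relying on a large variational estimate of variance.

Theorems 4 and 5 are limits as $v\to\infty$, and we have not quantified their accuracy at moderate $v$. Indeed, $C_*v^{1/3}$ falls below $v$ only when $v$ exceeds about 6.6. Theorem 2 applies at ordinary variances, but only for small expected totals. We have not determined whether the bias decreases over the whole range of $n$ when $v<v_c$, or whether $s_*<v$ at every parameter value. The shape of the transition at $\alpha=1$, and extensions to unbounded covariates and random slopes, are also left open.
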